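\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Di}{\textit{DDS\_impl}}
\newcommand{\Dr}{\textit{DDS\_rep}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\ol}[1]{\overline{#1}}

\begin{document}

\title{A Short Correctness Proof for Boundary Point Elimination with a Repaired Merge Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldberg and Manolios proposed the algorithm \Di{} for removing existential quantifiers from a CNF formula and stated that it is sound and complete. We show that this statement is false for the algorithm as published: one of its runs on an eight-clause formula returns a wrong answer. After adding one term to the rule that merges two branches, we prove the statement for all formulas, branching orders and answers of the SAT-solver.
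\begin{itemize}
\item Soundness follows from a single invariant, checked one point at a time.
\item Termination needs only that conflict analysis, which was left unspecified, makes progress.
\end{itemize}
We also prove that the published algorithm keeps independent subformulas apart in every satisfiable subspace. For the repaired algorithm we prove this on runs that close unsatisfiable subspaces by conflicts.
\end{abstract}

\section{Introduction}
The Quantifier Elimination Problem (QEP) asks for a CNF formula $F^*(Y)$ equivalent to $\exists X.F(X,Y)$, where $F$ is a given CNF formula. The algorithm \Di{} of Goldberg and Manolios~\cite{GM} branches on variables of $X$ and adds resolvents to $F$ until the clauses with quantified variables can be dropped. It records its progress in dependency sequents (D-sequents), each of which declares a variable redundant under a partial assignment. The main theorem about this algorithm \cite[Proposition~9]{GM} says that it is sound and complete, that is, it stops and returns a solution to QEP.

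The argument of~\cite{GM} reaches this theorem after eight propositions and nine lemmas. It gives each D-sequent a meaning of its own, shows that derived D-sequents hold ``modulo local irredundancy'', and then combines them. The last step is the delicate one, because variables that are redundant separately need not be redundant together. Later work on related algorithms controls this step with scopes and composability~\cite{DDS} or with order constraints~\cite{Learn}.

We give a meaning only to the whole table of active D-sequents. Take a complete assignment $p$ whose $Y$-part cannot be extended to satisfy $F$. Discard the clauses of all variables whose D-sequents apply at $p$. Our invariant says that \emph{$p$ still falsifies a remaining clause}. At the start this is trivial, and at the end it is the soundness claim. No step that combines D-sequents is left to justify.

This paper makes three contributions. First, it shows that the theorem cannot be proved exactly as stated, since the published merge rule can produce a wrong answer. (Goldberg and Manolios themselves warn against the same rule in a revision of a companion paper; see Section~\ref{sec:back}.) Second, it proves the theorem from first principles once one term is added to that rule. The proof also covers every run of the published algorithm on which this term has no effect. Third, it gives a precise form and a short proof of the compositionality claim \cite[Proposition~10]{GM}, with the satisfiability restrictions stated in Proposition~\ref{prop:comp}.

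Section~\ref{sec:def} fixes the notation. Section~\ref{sec:alg} presents the algorithm, the repair and the counterexample. Correctness and compositionality are treated in Sections~\ref{sec:corr} and~\ref{sec:comp}. Earlier work is discussed in Section~\ref{sec:back}, and Section~\ref{sec:concl} concludes. All proofs are collected in the Appendix.

\section{Basic Definitions}
\label{sec:def}
\textit{Notation:} We identify an assignment with the set of literals it makes true. It \emph{mentions} $v$ if it assigns a value to $v$. For a set of literals $g$, we write $g-v$ for $g\setminus\{v,\ol v\}$. A \emph{point} is a complete assignment to $X\cup Y$. An \emph{$x$-clause} is a clause containing $x$ or $\ol x$. For a clause $C$, let $\neg C$ be the smallest assignment falsifying $C$, and let $C^Y$ be the clause formed by the $Y$-literals of $C$. Formula $F$ under assignment $q$ is denoted by $F_q$.

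\begin{definition}
A \textbf{table} $T$ gives each variable $r$ of a set $\dom\,T\subseteq X$ a partial assignment $T_r$ to $X$, called the \textbf{condition} of $r$. For an assignment $p$, put
\[
T(p)=\{r\in\dom\,T : T_r\subseteq p\}.
\]
\end{definition}

The entry for $r$ is the D-sequent written $T_r\rightarrow\{r\}$ in~\cite{GM}.

\begin{definition}
Given a table $T$, an assignment $g$ \textbf{hides} a clause $C$ if $g$ satisfies $C$ or $C$ has a variable of $T(g)$.
\end{definition}

\section{Description of \Di{} and Its Repair}
\label{sec:alg}
In this section, we restate the algorithm of \cite[Sections~V-B and~VI]{GM} as a list of moves. Our proofs do not depend on the heuristics that choose among them.

\subsection{Search Tree}
The algorithm maintains the current formula $F$, a path $q$ and an \emph{active} table $T$. The path is a sequence of assignments to distinct variables of $X$, each marked \emph{left} or \emph{right}. A \emph{saved} table is kept for each right assignment. Initially $q$ and $T$ are empty. It is immediate from the moves below that
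\begin{equation}
\label{eq:basic}
r\text{ is unassigned and }T_r\subseteq q\quad\text{for all }r\in\dom\,T.
\end{equation}

A variable of $X$ is \emph{open} if it is neither assigned nor in $\dom\,T$. A state with no open variable is a \emph{leaf}. A clause of $F$ is \emph{live} if $q$ does not hide it. At a leaf with $q=\emptyset$, the algorithm stops and returns the clauses of $F$ that have no variable of $X$. The path is extended by the following move.

\textbf{Branch.} Append to $q$ a left assignment to an open variable.

\subsection{Derivation of D-sequents}
\label{ssec:derive}
Three moves add entries to $T$.

\textbf{Close.} If $q$ falsifies a clause $C$ of $F$ and the state is not a leaf, give every open variable the condition $\neg C$.

\textbf{Monotone.} Suppose that one literal of an open variable $x$ occurs in no live clause. Set $T_x=g$, where $g\subseteq q$ hides every clause with that literal. (In~\cite{GM}, $g$ hides all $x$-clauses that are not live, which is a special case.)

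\textbf{Eliminate.} Suppose that $x$ is the only open variable. Then $q$ falsifies every $X$-literal of a live clause other than $x$ and $\ol x$. Call a complete assignment $\mathbf y$ to $Y$ \emph{critical} if it falsifies $A^Y$ and $B^Y$ for some live clauses $A\ni x$ and $B\ni\ol x$. As long as some critical $\mathbf y$ satisfies $K^Y$ for all live clauses $K$ without $x$ or $\ol x$, add to $F$ the resolvent on $x$ of the corresponding $A$ and $B$.

When no such $\mathbf y$ is left, choose a set $P$ of live clauses without $x$ or $\ol x$ such that every critical $\mathbf y$ falsifies $K^Y$ for some $K\in P$. Set $T_x=g$, where $g\subseteq q$
\begin{enumerate}
\item hides every $x$-clause that is not live, and
\item falsifies every $X$-literal of every clause of $P$.
\end{enumerate}

\begin{remark}
\label{rem:impl}
The following details of~\cite{GM} are needed only for compositionality. Assignment $\mathbf y$ is sought by a SAT-solver. Its input consists of the clauses $K^Y$ and a formula $H_{\mathit{dir}}$ expressing criticality, whose variables are fresh or occur in $x$-clauses. The set $P$ consists of the clauses $K$ used in the final resolution refutation after unused steps are removed. In Monotone and Eliminate, $g$ is a union of literals satisfying $x$-clauses, conditions of variables of $x$-clauses and, for Eliminate, the literals required by item~2.
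\end{remark}

\subsection{Flipping and Merging Branches}
Suppose that the state is a leaf and that $v$ is the last variable assigned in $q$.

\textbf{Flip.} If the assignment to $v$ is left, save a copy of $T$, reverse the value of $v$ and mark it right. Delete the active entries whose conditions mention $v$.

\textbf{Merge.} If the assignment to $v$ is right, let $L$ be its saved table and $R$ the active table. Both come from leaves with the same assigned variables, so they have the same domain. Call a variable $r$ of this domain
\begin{itemize}
\item \emph{resolved} if $R_r$ mentions $v$;
\item \emph{replaced} if $R_r$ does not mention $v$ and $R_r\ne L_r$;
\item \emph{unchanged} otherwise.
\end{itemize}
Unassign $v$ and make the following table $M$ active:
\begin{equation}
\label{eq:merge}
M_r=\begin{cases}
(L_r\cup R_r\cup h)-v&\text{if $r$ is resolved},\\
R_r&\text{otherwise}.
\end{cases}
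\end{equation}
Then apply Eliminate to $v$.

The published algorithm \Di{} uses $h=\emptyset$. It thus forgets the left condition of a replaced variable \cite[Section~VI-C]{GM}.

\begin{definition}
The \textbf{repaired algorithm} \Dr{} differs from \Di{} only in that it uses
\[
h=\bigcup\{L_r : r\text{ is replaced}\}.
\]
\end{definition}

\subsection{Unit Clauses and Conflicts}
\label{ssec:conf}
As in~\cite{GM}, an assignment \emph{implied} by a unit clause abbreviates three moves: Branch on the value falsifying the clause, Close, and Flip. (Close is omitted if no variable is open.) Other assignments are \emph{decisions}. Conflicts need one more move.

\textbf{Backjump.} Add to $F$ a clause $C$ derived by resolution, and cut $q$ to a prefix. Drop the saved tables of the removed assignments and the active entries whose conditions are no longer contained in $q$.

The construction of $C$ is not specified in~\cite{GM}. For termination, and only there, we assume that every backjump \emph{makes progress}. This means that either $C$ is new, as in clause-learning SAT-solvers, or the prefix is proper, still falsifies $C$, and Close follows at once. The second option just skips the rest of a subtree of the search tree.

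\subsection{Example}
\begin{example}[\Di{} is not sound]
\label{ex:bad}
Let $X=\{u,v,b,c\}$ and $Y=\{y\}$, and let $F$ consist of
\[
\begin{array}{ll}
C_1=b\vee y,& C_5=\ol v\vee y,\\
C_2=\ol b\vee y,& C_6=\ol v\vee c\vee y,\\
C_3=c\vee y,& C_7=u\vee v\vee y,\\
C_4=\ol c\vee y,& C_8=\ol u\vee\ol v\vee y.
\end{array}
\]
Then $\exists X.F\equiv y$. Every clause contains $y$, so no conflict or implied assignment occurs.

Let \Di{} try value 0 first and branch on $u$, then on $v$. Under $\ol v$ it branches on $b$ before $c$, and under $v$ on $c$ before $b$. No variable is monotone when these decisions are made. Whenever $y=0$ is critical, any one live clause without the eliminated variable can serve as $P$. Let the SAT-solver use the one with the lowest number.

Table~\ref{tbl:run} lists all moves that create or modify an entry. In its first two rows, $\ol v$ enters $T_c$ in order to hide $C_6$. The only clause added during the run is the resolvent $C_9=u\vee y$ of $C_5$ and $C_7$. So the output is the empty conjunction, which is not equivalent to $y$.
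\end{example}

\begin{table}[t]
\caption{The run of Example~\ref{ex:bad}}
\label{tbl:run}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
path after move & move & $P$ & new entries\\ \hline
$\ol u,\ol v,\ol b$ & Eliminate $c$ & $C_1$ & $T_c=\{\ol v,\ol b\}$\\
$\ol u,\ol v,b$ & Eliminate $c$ & $C_2$ & $T_c=\{\ol v,b\}$\\
$\ol u,\ol v$ & Merge at $b$ & & $T_c=\{\ol v\}$\\
$\ol u,\ol v$ & Eliminate $b$ & $C_7$ & $T_b=\{\ol u,\ol v\}$\\ \hline
$\ol u,v,\ol c$ & Eliminate $b$ & $C_3$ & $T_b=\{\ol c\}$\\
$\ol u,v,c$ & Eliminate $b$ & $C_4$ & $T_b=\{c\}$\\
$\ol u,v$ & Merge at $c$ & & $T_b=\emptyset$\\
$\ol u,v$ & Eliminate $c$ & $C_5$ & $T_c=\{v\}$\\ \hline
$\ol u$ & Merge at $v$ & & $T_b=T_c=\emptyset$\\
$\ol u$ & Eliminate $v$ & $C_9$ & $T_v=\{\ol u\}$\\
$u$ & Monotone $v$ & & $T_v=\{u\}$\\
empty & Merge at $u$ & & $T_v=\emptyset$\\
empty & Eliminate $u$ & $\emptyset$ & $T_u=\emptyset$\\ \hline
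\end{tabular}
\end{table}

The error occurs in the merge at $v$, where $b$ is replaced and $c$ is resolved. One may discard the $b$-clauses or the $c$-clauses, but not both. Lemma~9 of~\cite{GM} requires an order in which each variable is redundant after the clauses of its predecessors are discarded, and here no such order exists. In \Dr{}, the same merge gives $T_c=\{\ol u\}$, so $c$ is reopened when $u$ is flipped. The example concerns the published description; we have not examined the program used for the experiments of~\cite{GM}.

\section{Correctness of \Dr}
\label{sec:corr}
In this section, we state the invariant (Proposition~\ref{prop:safe}) and the main result (Proposition~\ref{prop:main}).

\begin{definition}
A point $p$ is \textbf{bad} if no point with the same $Y$-part satisfies $F$. A \textbf{witness} for $p$ under a table $T$ is a clause of $F$ that is falsified by $p$ and has no variable of $T(p)$. Table $T$ is \textbf{safe} if every bad point has a witness under $T$.
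\end{definition}

In the terms of~\cite{GM}, safety says that no point $p$ is a removable $Z$-boundary point with $Z\subseteq T(p)$.

\begin{proposition}
\label{prop:safe}
In every run of \Dr{}, all active and saved tables are safe.
\end{proposition}

\begin{proposition}
\label{prop:main}
\Dr{} is sound: every output is equivalent to $\exists X.F$. It is complete: every run whose backjumps make progress reaches an output.
\end{proposition}

\begin{corollary}
\label{cor:pub}
Every run of \Di{} whose backjumps make progress reaches an output. This output is correct if no merge at a decision variable has both a resolved and a replaced variable.
\end{corollary}

\section{Compositionality}
\label{sec:comp}
Let $F=F_1(X_1,Y_1)\wedge\dots\wedge F_k(X_k,Y_k)$, where different $F_i$ share no variables. The proof of compositionality in~\cite{GM} aims to show that D-sequents do not mix these subformulas. We prove this in the following form.

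\begin{proposition}
\label{prop:comp}
Let conditions be built as in Remark~\ref{rem:impl}, with any choice of branching variables. Consider
\begin{enumerate}
\item[a)] any run of \Di{}, or
\item[b)] a run of \Dr{} that applies Monotone and Eliminate only when $F_q$ is satisfiable.
\end{enumerate}
In every state where $F_q$ is satisfiable, the active condition of a variable of $X_i$ mentions only variables of $X_i$.
\end{proposition}

So in such a state, flipping a variable of one subformula reopens no variable of another.

\begin{remark}
Satisfiability of $F$ in place of $F_q$ is not enough. Take $X=\{v,w,x\}$ and
\begin{align*}
F_1&=(v\vee y)(v\vee\ol y)(\ol v\vee y),\\
F_2&=(x\vee z)(\ol x\vee z)(w\vee x\vee z)(\ol w\vee x\vee z).
\end{align*}
At $q=\{\ol v,\ol w\}$, Eliminate must set $T_x=\{\ol v,\ol w\}$.
\end{remark}

\section{Background}
\label{sec:back}
The algorithm and its D-sequents are due to Goldberg and Manolios~\cite{GM}. The closest other work is the revised version of their paper~\cite{DDS}, on an algorithm that also branches on free variables. Its correctness proof attaches a scope to each redundancy claim, justifies the join of D-sequents, and shows separately that the derived D-sequents are composable.

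Section~6.5 of~\cite{DDS} observes that keeping a right-branch D-sequent untouched can break composability. Credit for noticing this danger therefore belongs to its authors. Example~\ref{ex:bad} shows that it leads to a wrong output of \Di{}. Their remedy is to join the two D-sequents anyway, unless the left branch is unsatisfiable. Ours keeps the right D-sequent and moves the forgotten condition into the resolvents.

D-sequents for clauses were introduced in~\cite{Clause}. Goldberg later equipped them with order constraints~\cite{Learn} and proposed certificate clauses as another way to prove redundancy~\cite{Cert}. These papers and~\cite{DDS} treat different algorithms, about which we claim nothing. Our invariant needs no scopes, no order on variables and no weakened form of redundancy. However, it does not address the reuse of discarded D-sequents, which is the aim of~\cite{Learn}.

Two ingredients of our proofs are standard. Comparing two points that differ in one variable is the usual argument for Davis--Putnam elimination~\cite{DP}. A lexicographic measure on the path is the usual way to prove termination of backtracking search; see, e.g.,~\cite{NOT}.

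\section{Conclusion}
\label{sec:concl}
The published merge rule of \Di{} is unsound. With one more term, it has the property that at each point the merged table discards no more than one of its two parent tables does. This property and a two-point argument for new entries are all that soundness requires.

\appendix
\section*{Proofs of Section~\ref{sec:corr}}

\textit{Proposition~\ref{prop:safe}:} In every run of \Dr{}, all active and saved tables are safe.

\begin{IEEEproof}
Only implied clauses are added to $F$, so the set of bad points never changes. The empty table is safe because a bad point falsifies some clause. Adding clauses and deleting entries preserve witnesses. This takes care of the saved tables, of Branch, Flip and Backjump, and of the resolvents added by Eliminate. For the remaining changes, fix a bad point $p$. We find a witness for $p$ under the new table.

\emph{Close.} If $\neg C\not\subseteq p$, the new entries do not apply at $p$, and the old witness works. Otherwise $C$ is a witness, since its variables are assigned and so, by~\eqref{eq:basic}, have no entries.

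\emph{Monotone and Eliminate.} Let $T$ be the table just before $x$ gets the condition $g$. If $g\not\subseteq p$, the old witness works. So assume $g\subseteq p$. Let $p^0$ and $p^1$ be $p$ with $x$ set to 0 and 1. Both are bad. Since $x$ is unassigned, no condition mentions it. Hence both points contain $g$, and $T(p^0)=T(p^1)=T(p)$.

Let $A$ and $B$ be witnesses for $p^0$ and $p^1$ under $T$. If one of them is not an $x$-clause, it is the required witness for $p$. Otherwise $x\in A$ and $\ol x\in B$. Assignment $g$ hides neither clause, because each is falsified by an extension of $g$ and has no variable of $T(p)\supseteq T(g)$.

In Monotone this is impossible. In Eliminate it shows, by item~1, that $A$ and $B$ are live. So the $Y$-part of $p$ is critical and falsifies $K^Y$ for some $K\in P$. By item~2, $g$ falsifies the other literals of $K$. Thus $p$ falsifies $K$. The $X$-variables of $K$ are assigned and have no entries, so $K$ is a witness.

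\emph{Merge.} Tables $L$ and $R$ are safe, so it suffices to show
\[
M(p)\subseteq R(p)\quad\text{or}\quad M(p)\subseteq L(p).
\]
Suppose that $s\in M(p)\setminus R(p)$. Then $M_s\ne R_s$, so $s$ is resolved and $(R_s\cup h)-v\subseteq M_s\subseteq p$. As $R_s\not\subseteq p$, point $p$ gives $v$ its left-branch value. Therefore $h\subseteq p$. Now take any $r\in M(p)$.
\begin{itemize}
\item If $r$ is unchanged, then $L_r=M_r\subseteq p$.
\item If $r$ is resolved, then $L_r-v\subseteq M_r\subseteq p$, so $L_r\subseteq p$.
\item If $r$ is replaced, then $L_r\subseteq h\subseteq p$.
\end{itemize}
Hence $M(p)\subseteq L(p)$.
\end{IEEEproof}

\medskip
\textit{Proposition~\ref{prop:main}:} \Dr{} is sound, and it is complete if its backjumps make progress.

\begin{IEEEproof}
\emph{Soundness.} The output $F^*(Y)$ is implied by $F$, hence by $\exists X.F$. Conversely, let $\exists X.F$ be false at $\mathbf y$, and extend $\mathbf y$ to a point $p$. This point is bad. In the final state every variable of $X$ has the empty condition, so $T(p)=X$. A witness for $p$ is then a clause of $F^*$ falsified by $\mathbf y$.

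\emph{Completeness.} In every non-final state, Branch, Flip or Merge is available. A resolvent $K$ added by Eliminate is live and has $K^Y$ falsified by $\mathbf y$, so it is new by the choice of $\mathbf y$. There are finitely many clauses over $X\cup Y$. Hence each Eliminate ends, and in an infinite run $F$ would eventually stop growing.

From then on, count Merge with its Eliminate, and Backjump with its Close, as single steps. Write the marks of $q$ as a word, with 1 for left and 2 for right, and append 3 if the state is a leaf. Branch and Close extend this word. Flip raises a letter 1 to 2, and Merge and Backjump raise a letter to 3, in each case keeping all earlier letters. So these steps increase the word lexicographically. Monotone and Eliminate do not decrease the word, and they reduce the number of open variables. Words have length at most $|X|+1$, so the run is finite.
\end{IEEEproof}

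\medskip
\begin{IEEEproof}[Proof of Corollary~\ref{cor:pub}]
The termination argument does not involve $h$. If a merge has no resolved variable or no replaced variable, $h$ does not affect~\eqref{eq:merge}.

Next note that an active entry is deleted or modified only when an assignment of its condition is undone. So, in both algorithms,
\begin{equation}
\label{eq:left}
L_r\text{ mentions }v\text{ if $r$ is resolved or replaced}.
\end{equation}
If $v$ was implied by a clause $C$, all these $L_r$ equal $\neg C$, and again $h$ does not affect~\eqref{eq:merge}. The run is therefore also a run of \Dr{}.
\end{IEEEproof}

\section*{Proofs of Section~\ref{sec:comp}}

\textit{Proposition~\ref{prop:comp}:} In the runs a) and b), whenever $F_q$ is satisfiable, the active condition of a variable of $X_i$ mentions only variables of $X_i$.

\begin{IEEEproof}
Clauses with no common variable cannot be resolved. So each added clause is derived from a single $F_j$, and we count it as part of $F_j$. Say that an assignment \emph{refutes} $F_j$ if no extension of it satisfies $F_j$. Call it \emph{$i$-good} if, for every $j\ne i$, its restriction to $X_j$ is empty or refutes $F_j$. A consistent union of $i$-good assignments is $i$-good. If $F_q$ is satisfiable, an $i$-good subset of $q$ mentions only variables of $X_i$. So it suffices to show by induction that every condition given to a variable $x\in X_i$ is $i$-good.

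a) In Close, $C$ belongs to some $F_j$. Then $\neg C$ lies within $X_j$ and refutes $F_j$, so it is $i$-good.

In Monotone and Eliminate, consider the pieces of $g$ listed in Remark~\ref{rem:impl}. Literals of $x$-clauses belong to $F_i$, and conditions of variables of $x$-clauses are $i$-good by induction. A refutation without unused steps uses either only clauses from $F_i$ and $H_{\mathit{dir}}$, or only clauses from one other $F_j$. In the first case, the piece required by item~2 lies within $X_i$. In the second case, it lies within $X_j$ and refutes $F_j$, because the clauses $K^Y$, $K\in P$, are jointly unsatisfiable.

In Merge, let $v\in X_m$ and let $x$ be resolved. On each $X_j$ with $j\ne m$, the new condition is the union of the old ones. If $m\ne i$, the restrictions of $L_x$ and $R_x$ to $X_m$ both mention $v$ by~\eqref{eq:left}, so both refute $F_m$. They give $v$ opposite values, so their union with $v$ removed refutes $F_m$ too.

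b) Add to the induction hypothesis that each condition lies within a single $X_j$. This holds for Close. It holds for Monotone and Eliminate because $g$ is $i$-good, as above, and $F_q$ is satisfiable. In Merge, all conditions united in~\eqref{eq:merge} mention $v$ by~\eqref{eq:left}, so they all lie within $X_m$. If $m\ne i$, the new condition contains $(L_x\cup R_x)-v$, which refutes $F_m$ as in a).
\end{IEEEproof}

\end{document}
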